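\documentclass[12pt, onecolumn, conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\CC}{{\mathcal C}}
\newcommand{\Cif}{\CC_{IFC}}
\newcommand{\HH}{{\mathsf H}}
\DeclareMathOperator{\Exp}{{\mathbb E}}
\DeclareMathOperator{\mmse}{mmse}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{On the Capacity of Gaussian Weak Interference Channels with Noisy Message Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sensors on a correlated field know their neighbors' data only approximately. We study the two-user Gaussian interference channel (IFC), with weak interference at the second receiver, when the first transmitter sees each bit of the second message through a memoryless symmetric channel with mean-square error $\delta$. For $\delta=0$ the capacity region is that of Wu, Vishwanath and Arapostathis. We show that if the first user suffers nonzero interference and is to keep its interference-free rate, then for every $\delta>0$ the second user can do no better than with no message knowledge at all. Any fixed rate strictly between this value and the noiseless one costs the first user $\Theta(\delta)$. At each boundary point that uses beamforming the loss is $\Theta(\delta\log(1/\delta))$, even if bits are merely erased. The constant in the latter lower bound becomes tight as the cross gains vanish. When the receivers know the erased positions, it is exact on an open set of parameters.
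\end{abstract}

\section{Introduction}

A transmitter that knows another user's message can precode against that user's signal and can also help to send it. Both operations rely on reproducing a long codeword, which a single wrong message bit may change completely. In this paper we ask how much of the two gains remains when the message is known almost perfectly.

The Gaussian IFC is
\begin{equation}
Y_1=X_1+aX_2+Z_1,\qquad Y_2=bX_1+X_2+Z_2,
\end{equation}
with vectors of length $n$, independent standard Gaussian noises, and constraints $\Exp\norm{X_t}^2\le nP_t$, where $P_1,P_2>0$. We assume $\abs b\le1$ throughout. Rates are in nats, $C(x)=\frac12\ln(1+x)$, and $C_1=C(P_1)$.

Suppose that transmitter $T_1$ knows both messages. The capacity region $\Cif^{T_1}$ is then the union over $0\le\alpha\le1$ of the pairs with
\begin{equation}\label{eq:wva}
R_1\le C(\alpha P_1),\qquad R_2\le R(\alpha):=C(\Gamma),
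\end{equation}
where
\begin{equation}\label{eq:par}
\beta=\abs b\sqrt{\frac{(1-\alpha)P_1}{P_2}},\qquad \sigma^2=1+b^2\alpha P_1,\qquad \Gamma=\frac{(1+\beta)^2P_2}{\sigma^2}.
\end{equation}
Wu, Vishwanath and Arapostathis gave this region for Gaussian inputs \cite{WVA06}, and it holds for all inputs \cite{WVA07,JV}. Its boundary has a vertical edge $R_1=C_1$, ending at the point $A=(C_1,R_A)$ with $R_A=C(P_2/(1+b^2P_1))$. For $b\ne0$ it continues along a curve, $\alpha<1$, on which the transmitters beamform.

The region $\Cif^{T_1}\cap\Cif^{T_2}$ contains the non-cooperative region $\Cif$. It touches Kramer's outer bound \cite{Kramer} at $A$ and at the mirror point $B$. It was proposed in \cite{WVA06} to give $T_1$ only a lossy version of the other message, in the hope of a better bound. We study the lossy version that arises from sensing.

Let the second message $W$ be uniform on $\{\pm1\}^k$. A \emph{noisy genie} gives $T_1$ the vector $G$ with
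\begin{equation}
G_i=W_iN_i,\qquad \Exp[W_i|G_i]=G_i,\qquad \delta:=\Exp(W_i-G_i)^2,
\end{equation}
where the $N_i\in[-1,1]$ are i.i.d.\ and independent of the messages and channel noises. Thus $\Exp N_i=\Exp N_i^2=1-\delta$. Every binary-input symmetric channel takes this form once its output is replaced by the posterior mean. For an erasure channel $\delta$ is the erasure probability. For a binary symmetric channel with crossover probability $p_e$ it is $4p_e(1-p_e)$.

The input $X_2$ is an arbitrary function of $W$, and $X_1$ is an arbitrary function of $G$ and of the independent uniform message $W_1$. The bits $W_i$ are raw data, so no redundancy is added before the genie reads them. Let $\CC_G$ be the set of pairs for which there are codes with vanishing average error and limiting rates at least $R_1$ and $R_2$. Let $\CC_G^+$ be the same set when both receivers are told $N$. For erasures, this means that they know which positions $T_1$ missed. We have $\Cif\subset\CC_G\subset\CC_G^+$.

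Without cooperation, and for $a\neq0$, the largest $R_2$ compatible with $R_1=C_1$ is $\min(R_c,R_A)$, where
\begin{equation}
R_c=C\Bigl(\frac{a^2P_2}{1+P_1}\Bigr).
\end{equation}
This is Costa's corner point \cite{Costa}, established by Polyanskiy and Wu \cite{PW}; see also \cite{BPS}. Partial message knowledge has been studied when the shared part is exact and known to both transmitters \cite{CSVH,BMK,WT}, and the region with conferencing is known within a constant gap \cite{WT}. Dirty paper coding with a noisy copy of a Gaussian interferer is treated in \cite{PR}. Noisy copies of a sequence have no common part in the sense of \cite{GK}. For sources that almost coincide, some coordination can be recovered with inner codes of fixed length \cite{Dueck,Pad}.

We find the order of the loss along the vertical edge and along the curve. The corner falls from $R_A$ to $\min(R_c,R_A)$ as soon as $\delta>0$, and regaining the edge costs $\Theta(\delta)$ (Theorem~\ref{thm:edge}). On the curve the loss is $\Theta(\delta\ln(1/\delta))$, with an explicit constant that is sharp in the cases listed in Theorem~\ref{thm:curve}. We know of no earlier matching bounds for this model. The converses hold for all codes. They cannot follow from the amount of information in $G$ alone (Remark~\ref{rem:fixed}).

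\section{The vertical edge of the capacity region with noisy message knowledge}

If $R_c\ge R_A$, then $A$ is achievable without cooperation. The remaining case includes all channels with $0<a^2<1$.

\begin{thm}\label{thm:edge}
Let $a\ne0$, $\abs b\le1$ and $R_c<R_A$. There is a constant $K=K(a,b,P_1,P_2)$ such that, for every genie with $\delta>0$, every pair in $\CC_G$ satisfies $R_1\le C_1$ and
\begin{equation}\label{eq:edge}
R_2\le R_c+K\sqrt{\frac{C_1-R_1}{\delta}}\,.
\end{equation}
In particular, $(C_1,R_2)\in\CC_G$ if and only if $R_2\le R_c$. On the other hand, for each $R_2<R_A$ there is a $K'$, independent of the genie, such that $\CC_G$ contains a pair $(R_1,R_2)$ with $R_1\ge C_1-K'\delta$. Hence for fixed $R_2\in(R_c,R_A)$ the least possible loss in $R_1$ is $\Theta(\delta)$.
\end{thm}

\medskip
We write $\mmse(X|Q)=\Exp\norm{X-\Exp[X|Q]}^2$, $\ell=\ln(1/\delta)$ and $L=\delta\ell$. The letters $Z,Z'$ denote fresh standard Gaussian vectors. We use three known facts, also in their conditional forms.

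\begin{itemize}
\item[F1.] Let each of $Y,\tilde Y\in\mathbb R^n$ be a square-integrable vector plus an independent standard Gaussian. Then $\abs{h(Y)-h(\tilde Y)}\le(n\Exp\norm{Y-\tilde Y}^2)^{1/2}$ under every coupling. This is the HWI inequality \cite{OV} for Lebesgue measure, since both Fisher informations are at most $n$.
\item[F2.] A law at divergence $D$ from $\mathcal N(0,vI)$ can be coupled to it with mean-square distance at most $2vD$ \cite{Tal}.
\item[F3.] For square-integrable $S$, the map $\lambda\mapsto I(S;Y)$, where $Y=\mathrm{diag}(\sqrt{\lambda_j})S+Z$, is jointly concave in $\lambda\ge0$. Its partial derivatives are $\frac12\mmse(S_j|Y)$ \cite{GSV,PP}.
\end{itemize}
The use of F1 and F2 to replace an interferer by Gaussian noise is the method of \cite{PW}.

For achievability we need a nearly optimal code that moves little when a few bits change. We take a random polynomial of odd degree $p$,
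\begin{equation}
x(z)=\sqrt{P_2}\,k^{-p/2}\sum_{i_1,\dots,i_p=1}^k\Theta_{i_1\dots i_p}z_{i_1}\cdots z_{i_p},\qquad z\in\mathbb R^k,
\end{equation}
with independent standard Gaussian coefficients $\Theta_{i_1\dots i_p}\in\mathbb R^n$ and $k=\lfloor\rho n\rfloor$. Polynomial codes go back to \cite{Sourlas}, and Gaussian versions appear in \cite{Fyo,BLKMS}. We have $\Exp x(z)x(z')^{\mathsf T}=P_2(\langle z,z'\rangle/k)^pI$. Therefore, as $n\to\infty$,
\begin{equation}\label{eq:mu}
\tfrac1n\Exp\norm{x(G)}^2\to P_2(1-\delta)^p,\qquad \tfrac1n\Exp\norm{x(W)-x(G)}^2\to\mu:=P_2\bigl(1-(1-\delta)^p\bigr).
\end{equation}

For the channel $Y=x(W)+g\,x(G)+\sqrt v\,Z$, define
\[
\HH(g,v)=\limsup_{n}\tfrac1nH(W|Y,\Theta),\qquad \HH^+(g,v)=\limsup_n\tfrac1nH(W|Y,N,\Theta).
\]
Since $I(W;N|Y,\Theta)\le I(N;Y|W,\Theta)\le g^2\Exp\norm{x(G)-x(W)}^2/(2v)$, we have
\begin{equation}\label{eq:HH}
\HH(g,v)\le\HH^+(g,v)+\frac{g^2\mu}{2v}.
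\end{equation}

\begin{lem}\label{lem:code}
Let $\delta\to0$, and let the parameters vary with $\delta$ so that $g\to g_0\ne-1$, $v\to v_0>0$, $\rho\to\rho_0>0$ and $p/\ell\to\vartheta<\infty$. Put $\Gamma_0=(1+g_0)^2P_2/v_0$. Suppose that $\vartheta>2\rho_0/\Gamma_0$ and
\[
\rho\ln2\le C(\Gamma_\delta),\qquad \Gamma_\delta:=\frac{P_2}{v}\bigl(1+(2g+g^2)(1-\delta)^p\bigr).
\]
Then $\HH^+(g,v)=O(\delta\sqrt\ell)=o(L)$.
\end{lem}

\begin{IEEEproof}
Condition on $W=w$ and on $N$. For $S\subset\{1,\dots,k\}$, let $w^S$ be $w$ with the bits in $S$ flipped. Put $t=\abs S/k$ and
\[
m_j=\frac1k\sum_iN_i^j,\qquad q_j=m_j-\frac2k\sum_{i\in S}N_i^j\qquad(j=0,1,2),
\]
so that $m_0=1$ and $q_0=1-2t$. Let $u(w')=x(w')+g\,x((w_i'N_i)_i)$. These vectors are jointly Gaussian with i.i.d.\ coordinates of variance $P_2d$, and $u(w)$ and $u(w^S)$ have correlation $\xi$, where
\[
d=1+2gm_1^p+g^2m_2^p,\qquad \xi=(q_0^p+2gq_1^p+g^2q_2^p)/d .
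\]

Call the outcome typical if $m_1$, $m_2$, $\norm{u(w)}^2/n$, $\norm Z^2/n$ and $\langle u(w),Z\rangle/n$ are within $n^{-1/4}$ of $1-\delta$, $1-\delta$, $P_2d$, $1$ and $0$ respectively. This has probability tending to one. It implies that $\gamma:=P_2d/v$ tends to $\Gamma_\delta$ as $n\to\infty$. For large $n$ it also implies $\abs{q_j-q_0}\le1-m_j\le2\delta$. Note that $\Gamma_\delta\to\Gamma_0$ as $\delta\to0$.

List all $w'$ with $\norm{Y-u(w')}^2\le nv(1+n^{-1/4})$. For a typical outcome the list contains $w$. Given $u(w)$ and $Z$, the vector $(Y-u(w^S))/\sqrt v$ is Gaussian. Its covariance is $\gamma(1-\xi^2)I$, and its mean has squared norm $n(1+\gamma(1-\xi)^2)+o(n)$. By Chernoff's bound, $w^S$ is listed with probability at most $e^{-nF+o(n)}$, uniformly in $S$, where
\[
F=\max_{\lambda\in\{1/2,\,1\}}\frac12\Bigl[\ln\bigl(1+\lambda\gamma(1-\xi^2)\bigr)+\lambda\frac{1+\gamma(1-\xi)^2}{1+\lambda\gamma(1-\xi^2)}-\lambda\Bigr].
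\]
Taking $\lambda=1/2$ with $\ln(1+y)\ge y/(1+y)$, and then $\lambda=1$, gives
\begin{equation}\label{eq:F}
F\ge\frac{\gamma(1-\xi)}{4(1+\gamma(1-\xi))},\qquad F\ge C(\gamma)-O(\abs\xi).
\end{equation}
By Fano's inequality for lists and Jensen's inequality, it suffices to show that $\ln\sum_Se^{-nF}\le O(n\delta\sqrt\ell)+o(n)$. There are three ranges of $t$.

\emph{(i) $t\le\ell^{-2}$.} The set $\mathcal E=\{i:N_i<1-\ell^{-1/2}\}$ has at most $2k\delta\sqrt\ell$ elements, by Markov's inequality. Since $p(\delta+t)=O(1/\ell)$, the mean value theorem gives
\[
d(1-\xi)=\frac{2p}{k}\sum_{i\in S}(1+gN_i)^2+O(t).
\]
Outside $\mathcal E$ we have $(1+gN_i)^2=(1+o(1))d$. Hence $1-\xi=o(1)$ and
\[
1-\xi\ge(2-o(1))\,p\,\abs{S\setminus\mathcal E}/k-O(\delta\sqrt\ell).
\]
Since $\vartheta>2\rho_0/\Gamma_0$, the first bound in \eqref{eq:F} yields $nF\ge\ell\abs{S\setminus\mathcal E}-O(n\delta\sqrt\ell)$. This range therefore contributes at most $2^{\abs{\mathcal E}}(1+\delta)^ke^{O(n\delta\sqrt\ell)}=e^{O(n\delta\sqrt\ell)}$.

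\emph{(ii) $\ell^{-2}<t\le t^*$ or $t\ge1-t^*$.} We have $\xi=q_0^p+O(p\delta)$. Also $1-q_0^p\ge\min(pt,1/2)$, because $p$ is odd. So $F\ge c_0\min(pt,1)$ for all $t>\ell^{-2}$, with a constant $c_0=c_0(\Gamma_0)>0$. Choose $t^*\in(0,1/2)$ with $2\rho_0h_2(t^*)\le c_0$, where $h_2$ is the binary entropy. In this range $\rho h_2(t)\le c_0$ and $\rho h_2(t)\le\rho t(1+2\ln\ell)\le c_0pt$ for small $\delta$. Each value of $t$ thus contributes at most $e^{kh_2(t)-nF}\le1$.

\emph{(iii) $t^*<t<1-t^*$.} Here $\abs{q_0}+2\delta\le1-t^*$, so $\abs\xi=O((\abs{q_0}+2\delta)^p)=o(1)(q_0^2+\delta^2)$. Moreover $h_2(t)\le\ln2-q_0^2/2$. The rate condition and the second bound in \eqref{eq:F} give $kh_2(t)-nF\le n\delta^2+o(n)$.
\end{IEEEproof}

\medskip
The next lemma adds the first user and removes the remaining equivocation.

\begin{lem}\label{lem:scheme}
Let $\alpha'\in[0,1]$, let $c^2(1-\delta)^pP_2\le(1-\alpha')P_1$, and let $(r_1,r_2)\in\Cif$ with $r_2>0$. Put
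\[
I_1=C\Bigl(\frac{\alpha'P_1}{1+a^2\mu}\Bigr),\qquad H_2=\HH(bc,\,1+b^2\alpha'P_1).
\]
Then $\CC_G$ contains the pair
\begin{equation}\label{eq:pair}
\Bigl(\min(I_1,r_1),\ \frac{\rho\ln2}{1+H_2/r_2}\Bigr).
\end{equation}
The same holds for $\CC_G^+$ with $\HH^+$ in place of $\HH$. For $\CC_G^+$ and $a\ne0$, one may instead take
\begin{equation}\label{eq:I1}
I_1=C(\alpha'P_1)-\HH^+\bigl(c/a,\,(1+\alpha'P_1)/a^2\bigr).
\end{equation}
\end{lem}

\begin{IEEEproof}
In a block of length $n$, send $X_2=x(W)$ and $X_1=c\,x(G)+U$. If $\alpha'=0$, let $U=0$. Otherwise we use lattice precoding \cite{ESZ}. There are lattices $\Lambda\subset\mathbb R^n$ whose Voronoi cells have second moment $\alpha'P_1$ per dimension and log-volume $\frac n2\ln(2\pi e\alpha'P_1)-o(n)$ \cite{ZF}. Let $M$ be uniform on the cell, and set
\[
U=[M-\lambda(a+c)x(G)]\bmod\Lambda,\qquad \lambda=\frac{\alpha'P_1}{\alpha'P_1+1+a^2\mu}.
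\]
Then $U$ is uniform on the cell and independent of $(W,N,\Theta)$. Modulo $\Lambda$,
\[
M-\lambda Y_1\equiv(1-\lambda)U-\lambda\bigl(a(x(W)-x(G))+Z_1\bigr).
\]
Bounding the entropy of the right side by its second moment gives $I(M;Y_1)\ge nI_1-o(n)$. The law of $U$ is at divergence $o(n)$ from a Gaussian. By F1 and F2, $H(W|Y_2,\Theta)\le nH_2+o(n)$, and the corresponding statement holds given $N$.

For \eqref{eq:I1}, let $U=M$ be Gaussian of power $\alpha'P_1$, without precoding. Then $I(M;Y_1|N,\Theta)\ge nC(\alpha'P_1)-H(W|Y_1,N,\Theta)$.

Now use $m$ blocks, each with fresh message bits and a fresh $\Theta$ known to all terminals. The first user employs a random code with letters $M$ over the resulting memoryless channel. The second user appends a Slepian--Wolf bin index of $m(nH_2+o(n))$ nats, from which Receiver 2 recovers all the bits. This index is sent in $m(nH_2+o(n))/r_2$ further channel uses, by a non-cooperative code of rates $(r_1,r_2)$.

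An encoder whose energy would exceed its budget by more than a small fixed fraction sends zero instead. This has vanishing probability as $m\to\infty$, and the small excess is absorbed by silent channel uses. We may then fix the codebooks, the bins and the coefficients. Letting $m\to\infty$ and then $n\to\infty$ gives \eqref{eq:pair}.
\end{IEEEproof}

\medskip
For the converse we need to know that a signal formed from $G$ cannot carry information about $W$ without also carrying the genie's noise. This is a strong data-processing inequality of the kind introduced in \cite{AG}.

\begin{lem}\label{lem:sdpi}
If $W-G-Y$ is a Markov chain, then $I(G;Y|W)\ge\frac\delta4I(W;Y)$.
\end{lem}

\begin{IEEEproof}
First let $k=1$ and fix $Y=y$. Let $f$ be the density of $P_{G|Y=y}$ with respect to $P_G$, and put $m=\Exp[W|Y=y]=\Exp[f(G)G]$. The contribution of $y$ to $I(W;Y)$ is at most the $\chi^2$-divergence $m^2$. Using $x\ln(x/z)-x+z\ge(\sqrt x-\sqrt z)^2$, its contribution to $I(G;Y|W)$ is
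\begin{align*}
\sum_{w=\pm1}\Exp\Bigl[\frac{1+wG}2\,f\ln\frac f{1+wm}\Bigr]
&\ge\sum_{w=\pm1}\Exp\Bigl[\frac{1+wG}2\bigl(\sqrt f-\sqrt{1+wm}\bigr)^2\Bigr]\\
&\ge\Exp\Bigl[\frac{1-G^2}4\Bigr]\bigl(\sqrt{1+m}-\sqrt{1-m}\bigr)^2\ge\frac\delta4m^2 .
\end{align*}
Equivalently, $(1+\delta/4)I(W;Y)\le I(G;Y)$. For general $k$ this gives
\[
(1+\delta/4)I(W_i;Y,W^{i-1})\le I(G_i;Y,W^{i-1})\le I(G_i;Y,G^{i-1}).
\]
Summing over $i$ proves the lemma.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:edge}]

Achievability: The pair $(C_1,R_c)$ lies in $\Cif$, because both receivers can decode the second message first. Use it as $(r_1,r_2)$ in Lemma~\ref{lem:scheme}, with $\alpha'=1$, $c=0$ and $\rho\ln2=R_A$. Now $H_2=\HH^+(0,1+b^2P_1)$ does not involve the genie. Lemma~\ref{lem:code}, applied with an auxiliary value of $\delta$, shows that $H_2\to0$ as $p\to\infty$. Fix $p$ with $R_A/(1+H_2/R_c)\ge R_2$. Since $\mu\le p\delta P_2$, we obtain $R_1\ge C_1-\frac12a^2pP_2\,\delta$.

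\bigskip
Converse: We first show that $T_1$ must almost ignore the genie. Terms $o(n)$ coming from Fano's inequality are omitted. Put $\zeta=C_1-R_1$ and $Y'=X_1+Z_1$. Let $D$ be the divergence of $P_{Y'|W}$ from $\mathcal N(0,(1+P_1)I)$, averaged over $W$. Then
\begin{align*}
nR_1\le I(W_1;Y'|W)&=h(Y'|W)-h(Z_1)-I(G;Y'|W_1,W)\\
&\le nC_1-D-I(G;Y'|W_1,W).
\end{align*}
So $\zeta\ge0$, and each of the last two terms is at most $n\zeta$. Lemma~\ref{lem:sdpi}, applied given $W_1$, yields
\begin{equation}\label{eq:theta}
I(G;Y'|W_1)\le(1+4/\delta)n\zeta\le n\theta,\qquad \theta:=5\zeta/\delta .
\end{equation}
Since $R_2$ is bounded, we may assume $\theta\le1$. Implied constants below depend only on $a,b,P_1,P_2$.

Let $Q=(W_1,X_1+Z')$. By \eqref{eq:theta}, $I(W;Q)\le n\theta$. By \eqref{eq:theta} and F3, $\mmse(X_1|Q)\le2n\theta$. Replacing $X_1$ by $\Exp[X_1|Q]$ and using F1,
\begin{align}
h(Y_1|W_1)\ge h(Y_1|Q)&\ge h(aX_2+Z_1|Q)-n\sqrt{2\theta}\nonumber\\
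&\ge h(aX_2+Z_1)-n\theta-n\sqrt{2\theta}.\label{eq:low}
\end{align}
By F2, applied for each value of $W$, we can couple $Y'$ to a vector $\sqrt{1+P_1}\,Z$ independent of $W$, at mean-square distance $O(n\zeta)$. Hence F1 gives
\begin{equation}\label{eq:up}
h(Y_1)\le h\bigl(aX_2+\sqrt{1+P_1}\,Z\bigr)+O(n\sqrt\zeta).
\end{equation}

Define $J(s)=\frac1nI(X_2;\sqrt sX_2+Z)$, $s_1=a^2/(1+P_1)$ and $s_2=1/(1+b^2P_1)$. Combining $nR_1\le h(Y_1)-h(Y_1|W_1)$ with \eqref{eq:low} and \eqref{eq:up} shows that
\[
J(a^2)-J(s_1)=O(\sqrt\theta).
\]
The function $J$ is nondecreasing and concave, $s_1<a^2$, and $J(s_1)\le R_c$. Therefore
\[
J(s_2)\le R_c+\max\Bigl(1,\frac{s_2-s_1}{a^2-s_1}\Bigr)\,O(\sqrt\theta).
\]

Finally, given $W$, the output $Y_2$ is distributed as $X_2+bY'+\sqrt{1-b^2}\,Z'$. Apply the same coupling and F1 to both $h(Y_2)$ and $h(Y_2|W)$. This gives $R_2\le\frac1nI(W;Y_2)\le J(s_2)+O(\sqrt\zeta)$, and \eqref{eq:edge} follows.
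\end{IEEEproof}

\bigskip
Exchanging the users gives a region $\CC_G'$, in which $T_2$ has the noisy genie.

\begin{cor}
Let $0<a^2,b^2<1$, and let both genies have $\delta>0$. The outer bound $\Cif\subset\CC_G\cap\CC_G'$ is exact on the lines $R_1=C(P_1)$ and $R_2=C(P_2)$. It excludes neighborhoods of the points $A$ and $B$ of Kramer's bound.
\end{cor}

\medskip
\begin{rem}
In this sense the lossy genie proposed in \cite{WVA06} does improve on Kramer's bound, however slight its noise. We claim no new bound on $\Cif$ itself: its corner points are those of \cite{PW}, which is the case $\delta=1$ of Theorem~\ref{thm:edge}.
\end{rem}

\medskip
For the example of \cite{WVA06}, with $P_1=P_2=6$ and $a^2=b^2=0.3$, let the first user send at its full rate of $1.404$ bits. The second user obtains $0.826$ bits when $\delta=0$, and $0.165$ bits for every $\delta>0$.

\section{The beamforming part of the capacity region with noisy message knowledge}

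Fix $\alpha\in[0,1)$, with $\beta,\sigma^2,\Gamma$ as in \eqref{eq:par}. The loss at this boundary point is
\[
\Delta=R(\alpha)-\max\{R_2:(C(\alpha P_1),R_2)\in\CC_G\}.
\]
Define $\Delta^+$ in the same way from $\CC_G^+$. Put $r=\bigl(1-C(\alpha P_1)/C_1\bigr)C(P_2)$ and
\begin{equation}
\kappa=\frac{\beta\,R(\alpha)}{(1+\beta)^2(1+\Gamma)\ln2},\quad
\omega_1=\frac{\alpha a^2P_2}{1-\alpha}\bigl(1+\beta(1+\Gamma)\bigr),\quad
\omega_2=\frac{\beta(1+\Gamma)R(\alpha)}{r}.
\end{equation}

\begin{thm}\label{thm:curve}
Let $0<\abs b\le1$, $a\in\mathbb R$ and $0\le\alpha<1$. As $\delta\to0$, uniformly over genies,
\begin{equation}\label{eq:curve}
(1-o(1))\,\kappa\,\delta\ln\frac1\delta\ \le\ \Delta^+\ \le\ \Delta\ \le\ (1+\omega_1+\omega_2+o(1))\,\kappa\,\delta\ln\frac1\delta .
\end{equation}
Here $\omega_1+\omega_2\to0$ as $a,b\to0$ with $\alpha,P_1,P_2$ fixed. Moreover,
\[
\Delta^+=(1+o(1))\,\kappa\,\delta\ln\frac1\delta
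\]
if $a\alpha=0$, or if
\begin{equation}\label{eq:dec}
\frac{(a+\beta/b)^2}{1+\alpha P_1}>\frac{(1+\beta)^2}{\sigma^2}.
\end{equation}
\end{thm}

\medskip
The logarithm comes from the following bound. It says that a code which is nearly decodable in Gaussian noise must be sensitive to its message bits.

\begin{lem}\label{lem:sens}
For every map $f:\{\pm1\}^k\to\mathbb R^n$ and every $s>0$,
\[
\frac s2\mmse(f(W)|G)\ \ge\ (1-o(1))\,kL-\frac1\ell\,H\bigl(W\,\big|\,\sqrt sf(W)+Z\bigr),
\]
where the term $o(1)$, as $\delta\to0$, depends only on $\delta$.
\end{lem}

\begin{IEEEproof}
Write $f(w)=\sum_S\hat f_S\prod_{i\in S}w_i$. The conditional means $\prod_{i\in S}G_i$ are orthogonal and have second moments $(1-\delta)^{\abs S}$. So, for every genie,
\[
\mmse(f(W)|G)=\Phi(\delta):=\sum_S\norm{\hat f_S}^2\bigl(1-(1-\delta)^{\abs S}\bigr).
\]
The function $\Phi$ is concave and vanishes at $0$. Hence $\Phi(L)\le\ell\,\Phi(\delta)$ once $\ell\ge1$.

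Consider the auxiliary genie $V=\sqrt\gamma\,W+Z'$, with $\gamma$ chosen so that its mean-square error per bit is $L$. A wrong sign causes squared error at least $1$, so $L\ge\Pr\{Z'_1>\sqrt\gamma\}$. Thus $\gamma\ge(2-o(1))\ell$.

By F3, the function
\[
t\mapsto I\bigl(W;\ \sqrt{ts}\,f(W)+Z,\ \sqrt{(1-t)\gamma}\,W+Z'\bigr)
\]
is concave on $[0,1]$. Its value at $1$ lies below its tangent at $0$:
\[
I\bigl(W;\sqrt sf(W)+Z\bigr)\le I(W;V)+\frac s2\Phi(L)-\frac\gamma2kL .
\]
Since $I(W;V)\le H(W)$, we get $\frac s2\ell\,\Phi(\delta)\ge\frac\gamma2kL-H(W|\sqrt sf(W)+Z)$. Now divide by $\ell$.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:curve}]
Write $\Sigma=\sigma^2(1+\Gamma)=1+b^2P_1+(1+2\beta)P_2$.

\medskip
Achievability: Fix $\eta>0$ and let $\rho_0=R(\alpha)/\ln2$. Choose odd $p$ with $p/\ell\to2(1+\eta)\rho_0/\Gamma$. By \eqref{eq:mu},
\begin{equation}\label{eq:unit}
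\frac{\beta\mu}{2\Sigma}=(1+\eta+o(1))\,\kappa L .
\end{equation}
Apply Lemma~\ref{lem:scheme} with the time-sharing pair $(r_1,r_2)=(C(\alpha P_1),r)$ and with
\[
\alpha'=\alpha(1+a^2\mu),\qquad c=\mathrm{sgn}(b)\sqrt{\frac{(1-\alpha')P_1}{(1-\delta)^pP_2}} .
\]
Then $I_1=C(\alpha P_1)$. Let $\rho\ln2=C(\Gamma_\delta)$, with $\Gamma_\delta$ computed for $g=bc$ and $v=1+b^2\alpha'P_1$. A first-order expansion gives
\[
\rho\ln2=R(\alpha')-\frac{\beta\mu}{2\Sigma}+o(L),\qquad R'(\alpha)=-\frac{b^2P_1}2\Bigl(\frac1{\beta\Sigma}+\frac1{\sigma^2}\Bigr).
\]
Lemma~\ref{lem:code} and \eqref{eq:HH} give $H_2\le\beta^2\mu/(2\sigma^2)+o(L)$. By \eqref{eq:pair},
\[
\Delta\le\frac{\beta\mu}{2\Sigma}+\abs{R'(\alpha)}\,\alpha a^2\mu+\frac{R(\alpha)}r\cdot\frac{\beta^2\mu}{2\sigma^2}+o(L)
=\frac{\beta\mu}{2\Sigma}(1+\omega_1+\omega_2)+o(L).
\]
Since $\eta$ is arbitrary, \eqref{eq:unit} gives the upper bound in \eqref{eq:curve}.

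For $\CC_G^+$ we have $H_2=o(L)$, so the term $\omega_2$ disappears. If $a\alpha=0$, then $\omega_1=0$ as well. If $a\ne0$ and \eqref{eq:dec} holds, take $\alpha'=\alpha+\eta L$ and use \eqref{eq:I1}. Condition \eqref{eq:dec} says that the limiting ratio $\Gamma_0$ at Receiver 1 exceeds $\Gamma$. So Lemma~\ref{lem:code} applies at that receiver too, and $I_1=C(\alpha'P_1)-o(L)\ge C(\alpha P_1)$ for small $\delta$. Hence $\Delta^+\le(\kappa+O(\eta)+o(1))L$.

\bigskip
Converse: The plan is to show that Receiver 2 sees the codeword in nearly Gaussian noise, and then to apply Lemma~\ref{lem:sens}. Let the receivers know $N$, and consider codes achieving $(C(\alpha P_1),R(\alpha)-\Delta^+)$. We again omit terms $o(n)$.

Fano's inequality gives $h(X_1+Z_1|W,N)\ge\frac n2\ln(2\pi e(1+\alpha P_1))$. Put $\bar X=\Exp[X_1|G]=\Exp[X_1|W,N]$. The Gaussian maximum-entropy bound and the conditional entropy power inequality yield
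\begin{equation}\label{eq:epi}
\Exp\norm{X_1-\bar X}^2\ge n\alpha P_1,\qquad h(Y_2|W,N)\ge\frac n2\ln(2\pi e\sigma^2).
\end{equation}
Let $\tilde Z=Y_2-(1+\beta)X_2=bX_1-\beta X_2+Z_2$, and define $\varepsilon$ by $\Exp\norm{\tilde Z}^2=n(\sigma^2+\varepsilon)$. The identity
\[
\norm{X_2+bX_1}^2=(1+\beta)\norm{X_2}^2+\Bigl(1+\frac1\beta\Bigr)\norm{bX_1}^2-\frac1\beta\norm{bX_1-\beta X_2}^2
\]
shows that $\Exp\norm{Y_2}^2\le n(\Sigma-\varepsilon/\beta)$. Since $nR_2\le h(Y_2)-h(Y_2|W,N)$, it follows that
\begin{equation}\label{eq:e1}
\varepsilon\le2\beta\Sigma\,\Delta^+ .
\end{equation}
By orthogonality and \eqref{eq:epi},
\begin{equation}\label{eq:e2}
n\varepsilon=b^2\bigl(\Exp\norm{X_1-\bar X}^2-n\alpha P_1\bigr)+\Exp\norm{b\bar X-\beta X_2}^2\ge\beta^2\mmse(X_2|G).
\end{equation}
Let $D(w,\nu)$ be the divergence of the law of $\tilde Z$, given $(W,N)=(w,\nu)$, from $\mathcal N(0,\sigma^2I)$. By \eqref{eq:epi},
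\begin{equation}\label{eq:e3}
\Exp D(W,N)\le\frac{n\varepsilon}{2\sigma^2}.
\end{equation}

Passing to Gaussian noise through F1 and F2 would cost $n\sqrt\varepsilon$, which is too much. We use instead the smoothing method of \cite{LHV}. It rests on Borell's reverse hypercontractive inequality \cite{Borell}: for every measurable set $\mathcal D$ and every $0<\eta<1$,
\begin{equation}\label{eq:borell}
\Exp\ln\Pr\bigl\{\sqrt{1-\eta}\,Z+\sqrt\eta\,Z'\in\mathcal D\,\big|\,Z\bigr\}\ge\frac1\eta\ln\Pr\{Z\in\mathcal D\}.
\end{equation}

Let $\mathcal D_{w,\nu}$ be the decoding sets of Receiver 2. Call $(w,\nu)$ good if its conditional probability of correct decoding is at least $1/2$. Good pairs have probability tending to one. For a good pair, data processing gives
\[
-\ln\Pr\{(1+\beta)X_2(w)+\sigma Z\in\mathcal D_{w,\nu}\}\le2D(w,\nu)+2\ln2 .
\]
Define
\[
Y^*=(1+\beta)X_2+\sqrt{1-\eta}\,\sigma Z,\qquad \varphi(w|y,\nu)=\Pr\{y+\sqrt\eta\,\sigma Z'\in\mathcal D_{w,\nu}\}.
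\]
The numbers $\frac12\varphi(w|y,\nu)+2^{-k-1}$ sum over $w$ to at most one. So their cross entropy bounds $H(W|Y^*,N)$, which equals $H(W|Y^*)$. On good pairs we keep the first summand and apply \eqref{eq:borell}. On the other pairs we keep the second, and use $k=O(n)$. With \eqref{eq:e3} this gives
\begin{equation}\label{eq:e4}
H(W|Y^*)\le\frac{n\varepsilon}{\eta\sigma^2}.
\end{equation}

Apply Lemma~\ref{lem:sens} to the map $X_2$, with $s=(1+\beta)^2/((1-\eta)\sigma^2)$ and $\eta=\ell^{-1/2}$. By \eqref{eq:e2} and \eqref{eq:e4},
\[
(1-o(1))\frac knL\le\varepsilon\Bigl(\frac s{2\beta^2}+\frac1{\sigma^2\sqrt\ell}\Bigr)=(1+o(1))\frac{(1+\beta)^2}{2\beta^2\sigma^2}\,\varepsilon .
\]
Insert \eqref{eq:e1} and $\liminf(k/n)\ln2\ge R(\alpha)-\Delta^+$. The result is
\[
\Delta^+\ge(1-o(1))\,\kappa L\,\bigl(1-\Delta^+/R(\alpha)\bigr),
\]
and hence $\Delta^+\ge(1-o(1))\kappa L$.
\end{IEEEproof}

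\bigskip
\begin{rem}\label{rem:fixed}
Suppose that the genie erases a fraction $\delta$ of the bits at positions fixed in advance. The other bits can then be sent as in \cite{WVA06}, and the erased ones in additional non-cooperative channel uses. This loses only $O(\delta)$ in $R_2$ at each boundary point, including $A$. Such a genie leaves the same equivocation $H(W|G)$ as random erasures. Both the fall of the corner and the logarithm are therefore due to $T_2$ not knowing what $T_1$ has missed.
\end{rem}

\medskip
\begin{rem}
Condition \eqref{eq:dec} is open, and it can hold when both cross gains are weak. An example is $a=0.9$, $b=0.2$, $P_1=P_2=1$, $\alpha=1/2$. In the exact cases, the leading term of the loss depends on the genie only through $\delta$. The degree $p\asymp\ln(1/\delta)$ recalls the logarithmic density that sparse linear codes need near capacity \cite{SU}. Lemma~\ref{lem:sens}, however, assumes neither linearity nor sparsity.
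\end{rem}

\section{Conclusions and Future Work}

We have measured how far the capacity theorem for weak IFCs with degraded message sets extends to noisy message knowledge. At the interference-free rate of the informed user, any symmetric bitwise noise removes the whole benefit of that knowledge. Fixed points of the vertical edge between the two corners are approached at speed $\Theta(\delta)$, and beamforming points at speed $\Theta(\delta\ln(1/\delta))$. Two questions remain: (i) the exact constant in \eqref{eq:curve} for fixed cross gains when the receivers do not know $N$; (ii) the dependence on $R_2$ of the constant in the loss $\Theta(\delta)$, which would describe the passage from Costa's corner to $A$.

\begin{thebibliography}{99}
\bibitem{WVA06} W. Wu, S. Vishwanath, and A. Arapostathis, ``On the capacity of Gaussian weak interference channels with degraded message sets,'' arXiv preprint, May 2006.
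\bibitem{WVA07} W. Wu, S. Vishwanath, and A. Arapostathis, ``Capacity of a class of cognitive radio channels: Interference channels with degraded message sets,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, 2007.
\bibitem{JV} A. Jovi\v ci\'c and P. Viswanath, ``Cognitive radio: An information-theoretic perspective,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{Kramer} G. Kramer, ``Outer bounds on the capacity of Gaussian interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, 2004.
\bibitem{Costa} M. H. M. Costa, ``On the Gaussian interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 31, 1985.
\bibitem{PW} Y. Polyanskiy and Y. Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{BPS} R. Bustin, H. V. Poor, and S. Shamai, ``The effect of maximal rate codes on the interfering message rate,'' arXiv:1404.6690.
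\bibitem{CSVH} G. Chung, S. Sridharan, S. Vishwanath, and C. S. Hwang, ``On the capacity of partially cognitive radios,'' arXiv:0812.4985.
\bibitem{BMK} H. Bagheri, A. S. Motahari, and A. K. Khandani, ``On the symmetric Gaussian interference channel with partial unidirectional cooperation,'' arXiv:0909.2777.
\bibitem{WT} I.-H. Wang and D. N. C. Tse, ``Interference mitigation through limited transmitter cooperation,'' arXiv:1004.5421.
\bibitem{PR} Y. Peng and D. Rajan, ``Noisy DPC and application to a cognitive channel,'' arXiv:0901.2934.
\bibitem{GK} P. G\'acs and J. K\"orner, ``Common information is far less than mutual information,'' \emph{Probl. Control Inf. Theory}, vol. 2, 1973.
\bibitem{Dueck} G. Dueck, ``A note on the multiple access channel with correlated sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 27, 1981.
\bibitem{Pad} A. Padakandla, ``Communicating correlated sources over MAC and interference channels I: Separation-based schemes,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020.
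\bibitem{OV} F. Otto and C. Villani, ``Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality,'' \emph{J. Funct. Anal.}, vol. 173, 2000.
\bibitem{Tal} M. Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol. 6, 1996.
\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{PP} M. Payar\'o and D. P. Palomar, ``Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{Sourlas} N. Sourlas, ``Spin-glass models as error-correcting codes,'' \emph{Nature}, vol. 339, 1989.
\bibitem{Fyo} Y. V. Fyodorov, ``A spin glass model for reconstructing nonlinearly encrypted signals corrupted by noise,'' \emph{J. Stat. Phys.}, vol. 175, 2019.
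\bibitem{BLKMS} A. Bereyhi, B. Loureiro, F. Krzakala, R. R. M\"uller, and H. Schulz-Baldes, ``Secure coding via Gaussian random fields,'' arXiv:2205.08782.
\bibitem{ESZ} U. Erez, S. Shamai, and R. Zamir, ``Capacity and lattice strategies for canceling known interference,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{ZF} R. Zamir and M. Feder, ``On lattice quantization noise,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, 1996.
\bibitem{AG} R. Ahlswede and P. G\'acs, ``Spreading of sets in product spaces and hypercontraction of the Markov operator,'' \emph{Ann. Probab.}, vol. 4, 1976.
\bibitem{LHV} J. Liu, R. van Handel, and S. Verd\'u, ``Second-order converses via reverse hypercontractivity,'' arXiv:1812.10129.
\bibitem{Borell} C. Borell, ``Positivity improving operators and hypercontractivity,'' \emph{Math. Z.}, vol. 180, 1982.
\bibitem{SU} I. Sason and R. Urbanke, ``Parity-check density versus performance of binary linear block codes over memoryless symmetric channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, 2003.
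\end{thebibliography}
\end{document}
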